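# Compact Linear Programs for Separable Convex Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integer closure of a convex function of a single bounded integer variable. Suppose that the function takes rational values and is computed by a Boolean circuit. We show that the convex hull of its integer epigraph has an exact linear extended formulation of size polynomial in the size of the circuit, even when there are exponentially many breakpoints. The formulation can be constructed in polynomial time, and no condition on curvature is needed. Conversely, a small formulation yields a small circuit. Extension complexity and circuit size are therefore polynomially equivalent for these functions, up to the encoding length of arguments and values. As a consequence, every bounded separable convex integer program with such costs, totally unimodular constraints and integral right-hand side is a single compact linear program.

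## 1 Introduction

This paper is motivated by a question of Miller and Wolsey [2001]: which convex integer programs (*CIPs*) can be rewritten as compact linear programs? For a piecewise affine function of one integer variable with $K$ pieces, they model the integer closure with $O(K)$ inequalities. They also show that such models remain exact when totally unimodular (TU) constraints are added.

This leaves a gap between algorithms and formulations. Hochbaum and Shanthikumar [1990] minimize any separable convex function over a TU system with polynomially many function evaluations, by solving a sequence of linear programs. But a strictly convex function on $\{0,\dots,N\}$ has $N$ pieces, so the formulations just mentioned are exponential in $\log N$.

We close this gap for rational-valued functions. If a convex function $g:\{0,\dots,N\}\to\mathbb Q$ is computed by a circuit of size $s$, then its integer closure has an exact formulation of size $s^{O(1)}$ (Theorem 6). The rest of this section describes the contents and the related literature.

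In Section 2 we state the problem and indicate how it arises in discrete lot-sizing.

In Section 3 we construct the formulation. Geometrically, the subject is the extension complexity of polygons.

* Formulations of logarithmic size are known for special curves. The main examples are regular polygons (Ben-Tal and Nemirovski [2001], Fiorini et al. [2012]) and consecutive integer points on a parabola (Bogomolov et al. [2015]). These constructions use the symmetries of the curve.
* Arbitrary polygons have formulations of sublinear size (Shitov [2014]), and $N$-gons inscribed in a circle have formulations of size $O(\sqrt N)$ (Kwan et al. [2022]).
* By counting, some $N$-gons with small integer coordinates need size $\Omega(\sqrt{N/\log N})$ (Fiorini et al. [2012]).

Theorem 6 and its converse, Theorem 7, show that the cost of evaluating the function decides whether a compact formulation exists.

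The closest earlier work connecting circuits and linear programs gives weaker types of formulation, though in arbitrary dimension. Avis et al. [2019] obtain linear programs that are correct for special objective functions. A recent preprint (arXiv:2612.21167) expresses the optimum over an efficiently solvable polytope as the difference of two linear programming optima. Hrubeš [2020] considers the Hamming distances between the inputs accepted and rejected by a small circuit. He shows that this matrix still has small nonnegative rank after some $\varepsilon>0$ is subtracted from every entry.

A gate-by-gate argument of this last kind can lose a constant factor at each gate. Our main new step, Lemma 4, loses only a constant factor over the whole circuit. It uses a linear certificate (Lemma 3) for a randomized search assembled from known parts: noisy binary search (Feige et al. [1994], Nisan [1993]), hash trees (Merkle [1988]) and small-bias sets (Naor and Naor [1993]). The linear program itself is a lifting in the manner of Sherali and Adams [1990].

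In Section 4 we apply the result to TU constraints, lot-sizing, real-valued costs and lattice polygons.

## 2 Motivation

A function $g:\{0,\dots,N\}\to\mathbb Q$, with $N\ge1$, is *convex* if its second differences are nonnegative. Let

$$Y(g)=\{(\phi,z)\in\mathbb R\times\mathbb Z:\ 0\le z\le N,\ \phi\ge g(z)\}.$$

The set $\operatorname{conv}(Y(g))$ is the epigraph of the *integer closure* $\bar g$. If $\lambda_k$ is the affine function agreeing with $g$ at $k$ and $k+1$, then

$$\operatorname{conv}(Y(g))=\{(\phi,z):\ 0\le z\le N,\ \phi\ge\lambda_k(z)\text{ for }k=0,\dots,N-1\}.\tag{1}$$

Other integer ranges are handled by translation.

A circuit *computes* $g$ if it maps the binary expansion of $z$ to a numerator and a denominator of $g(z)$. Gates have fan-in at most two. The size $s$ counts all gates, including inputs and outputs. Convexity of $g$ is assumed and is not tested.

### 2.1 Viewing Lot-Sizing on Many Machines as a CIP

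Consider discrete lot-sizing with backlogging on $M_t$ identical machines in period $t$. Let $y^i_t$ be the number of batches of item $i$ made in period $t$, let $C^i$ be the batch size, and let $d^i_{1t}$ be the cumulative demand. With convex costs $H^i_t$ on net inventory, the problem is

$$\min\Big\{\sum_{i,t}H^i_t\Big(C^i\sum_{u\le t}y^i_u-d^i_{1t}\Big)+\sum_{i,t}q^i_ty^i_t:\ \sum_i y^i_t\le M_t\text{ for all }t,\ y\ge0\text{ integer}\Big\}.\tag{2}$$

Miller and Wolsey treat $M_t=1$. When the integers $M_t$ are written in binary, each term of (2) can have exponentially many pieces.

### 2.2 Functions Without Symmetry

**Example 1.** For every $f:\{0,\dots,N\}\to\{0,1\}$, the function $g(z)=z^2+f(z)$ is convex. Thus the breakpoints of $\bar g$ can follow an arbitrary computation, such as a primality test. □

The curvature of $g$ can also change by an exponential factor between neighbouring integers. The construction must handle both features.

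## 3 Integer Closures of Functions of a Single Variable

The plan is as follows. The slack of an inequality in (1) is a small difference of large numbers. At each scale $2^j$ we rewrite it in local coordinates in which all terms are $O(2^j)$. The linear program enforces the changes of coordinates. Parity tests bound the error caused by using the wrong coordinates, and this error turns out to be smaller than the slack that the tests detect.

Extending $g$ with its last slope, we may assume that $N=2^n$ with $n\le s$. The original upper bound on $z$ is restored at the end. We also multiply $g$ by $2^{4s}$, and put $L=6s+2$. Then:

* a signed sum of four values of $g$ is either zero or at least $1$ in absolute value;
* $0\le g(z)-\lambda_k(z)\le2^L$ for all $k$ and $z$.

We write $[\,\cdot\,]$ for the indicator of a statement and $\operatorname{avg}$ for a uniform average.

### 3.1 Cells and Local Coordinates

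Form a binary tree with root $[0,N]$. An interval of length at least two has its two halves as children. A unit interval has its two endpoints as children. Each node is named by its path from the root, encoded in $n+2$ bits.

For a node $v=[a,b]$ of length $w=b-a$, let

$$D(v)=g(a-w)-g(a)-g(b)+g(b+w)$$

if $[a-w,b+w]\subseteq[0,N]$, and let $D(v)=\infty$ otherwise. Leaves have $D(v)=0$. Subtracting an affine function from $g$ does not change $D$.

For $0\le j<L$, a *$j$-cell* is a node with $D(v)<2^j$ that has no proper ancestor with this property. The only $L$-cell is the root. A cell is always considered together with its level $j$.

Every root-to-leaf path contains exactly one $j$-cell. For $j<L$, a $j$-cell $v$ equals or lies below a unique $(j+1)$-cell $v^+$. We call $v$ a *subcell* of $v^+$.

**Lemma 1** *Let $j<L$, and let $\psi$ be $g$ minus an affine function.*

*i) On a $j$-cell $[a,b]$, the function $g$ lies at most $2^j$ below its chord. If $j=0$, it equals its chord.*

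*ii) If $\psi\ge0$ on $\{0,\dots,N\}$ and $[a,b]$ is a $j$-cell, then $\psi(b)\le2\psi(a)+2^j$ and $\psi(a)\le2\psi(b)+2^j$.*

*iii) If $0\le\psi\le8\cdot2^j$ on an integer interval $J$, then at most $72(n+1)$ of the $j$-cells meet $J$.*

**Proof.** In i) and ii) we may assume $w>0$.

i) Subtract the chord, so that $g(a)=g(b)=0$. Then $g(a-w)$ and $g(b+w)$ are nonnegative and sum to $D(v)$. Convexity gives $g(z)\ge-g(a-w)\ge-D(v)$ on $[a,b]$. If $j=0$, then $D(v)<1$, and hence $D(v)=0$.

ii) The number $D(v)$ is the sum of $\psi(a-w)-2\psi(a)+\psi(b)$ and $\psi(a)-2\psi(b)+\psi(b+w)$. Both are nonnegative, so each is less than $2^j$. Now use $\psi(a-w)\ge0$ and $\psi(b+w)\ge0$.

iii) Consider the non-leaf nodes of a fixed depth that meet $J$. All but at most four satisfy $[a-w,b+w]\subseteq J$. For those that do,

$$D(v)\le|\psi(a-w)-\psi(a)|+|\psi(b+w)-\psi(b)|.$$

The total variation of $\psi$ on $J$ is at most $16\cdot2^j$, so these values sum to at most $32\cdot2^j$. Over all depths, at most $36(n+1)$ nodes meeting $J$ therefore have $D(v)\ge2^j$. Every $j$-cell meeting $J$ is a child of one of them. □

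Let $R=O(n)$ be a power of two with $R\ge72(n+1)$. Every cell has at most $R$ subcells. To see this, apply iii) on a $(j+1)$-cell to $g-\text{chord}+2^{j+1}$.

An integer $z$ in a $j$-cell $v=[a,b]$ has *coordinates* $\xi^v(z)=(\theta,\gamma)\in[0,1]^2$ defined by

$$z=(1-\theta)a+\theta b,\qquad g(z)=(1-\theta)g(a)+\theta g(b)-2^j\gamma,\tag{3}$$

with $\theta=0$ if $a=b$. For $j<L$, equation (3) gives

$$\xi^{v^+}(z)=(1-\theta)\,\xi^{v^+}(a)+\theta\,\xi^{v^+}(b)+(0,\gamma/2).\tag{4}$$

Take a common denominator of the four coordinates of $\xi^{v^+}(a)$ and $\xi^{v^+}(b)$. Divide it by a power of two to obtain $q\in[1/2,1]$. Put

$$\alpha=q\,\xi^{v^+}(a),\qquad\beta=q\,\xi^{v^+}(b).$$

The five numbers in $(q,\alpha,\beta)$ lie in $[0,1]$ and are multiples of $2^{-P}$, for some $P=s^{O(1)}$. We encode each by $P+1$ bits with weights $2^{-1},\dots,2^{-P},2^{-P}$. These weights sum to one.

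**Observation 1.** For each $j$ one can construct in polynomial time a circuit $\Gamma_j$ which, given the name of a $j$-cell $v$, outputs

* the name of $v^+$ and the numbers $(q,\alpha,\beta)$, if $j<L$;
* a list of all subcells of $v$, padded by repetition to length $R$, if $j>0$.

Indeed, $v^+$ is found by examining the path to $v$. The subcells are found by a search below $v$, which visits $O(R)$ nodes. The behaviour of $\Gamma_j$ on other inputs is irrelevant. We pad these circuits to a common number $m$ of gates, numbered in topological order with the $n+2$ inputs first.

### 3.2 Locating the First Nonzero Bit

A *parity tree* is a decision tree whose queries are linear forms over $\mathbb F_2$. The inputs reaching a leaf form an affine subspace, which we identify with that leaf. Empty leaves are ignored.

We use the following theorem of Naor and Naor [1993]. Given $M$ and $\delta>0$, one can construct in time polynomial in $M/\delta$ a multiset in $\mathbb F_2^M$ on which every nontrivial character has mean at most $\delta$ in absolute value.

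The next lemma is a form of noisy binary search.

**Lemma 2** *Let $r\le2^d$ be a power of two. In time $2^{O(d)}$ one can construct a list of parity trees of depth $O(d)$ with the following property. For every nonzero $c\in(\mathbb F_2^d)^r$, all but a fraction $2^{-d}$ of the trees output the index of the first nonzero component of $c$.*

**Proof.** Test whether a prefix of $c$ is zero by taking five random parities of its bits. The test errs with probability at most $1/32$.

Take the binary tree of intervals of $\{1,\dots,r\}$, and attach below each leaf an infinite path carrying the same interval. Start at the root. At each step, use two prefix tests to check whether the current interval contains the desired index. If the answer is no, move up, or stay at the root. Otherwise move down, using a third test to choose the child.

A step without error moves one edge towards the infinite end of the correct path. Any other step loses at most one edge. The probability that at least $K/3$ of $K$ steps contain an error is at most

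$$2^K(3/32)^{K/3}=(3/4)^{K/3}.$$

For a suitable $K=O(d)$, the walk therefore ends on the correct attached path except with probability $2^{-d-1}$.

The procedure makes at most $15K$ queries and uses $15Krd$ random bits. For fixed $c$, each answer is a parity of the random bits. The failure event is thus a disjoint union of at most $2^{15K}$ affine subspaces. The indicator of an affine subspace has Fourier coefficients of total absolute value one. Drawing the random bits from a Naor–Naor multiset with $\delta=2^{-15K-d-1}$ therefore adds at most $2^{-d-1}$ to the failure probability. □

For a linear program, a small error probability is not sufficient. The bound must have a short certificate.

**Lemma 3** *Let $\eta=1/1200$. In time polynomial in $m$ one can construct a family $\mathcal D$ of parity trees of depth $O(\log m)$ on $\mathbb F_2^m$, and a list of functions $o_\sigma:\mathbb F_2^m\to\{1,\dots,m,\infty\}$ computed by trees of $\mathcal D$, such that*

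*i) $x_{o_\sigma(x)}=1$ whenever $o_\sigma(x)$ is finite;*

*ii) for each $i$, the function $\eta-x_i\operatorname{avg}_\sigma[o_\sigma(x)>i]$ is a nonnegative combination of indicators of leaves of trees in $\mathcal D$.*

**Proof.** Choose a power of two $r\ge2$ with $r=\Theta(\sqrt{\log m})$. Put $h=\lceil\log_r m\rceil$ and $d=\lceil\log_2(hr/\eta)\rceil$. Then $hd=O(\log m)$ and $rd=O(\log m)$.

*The search.* Place the bits of $x$, padded with zeros, at the leaves of an $r$-ary tree of height $h$. Choose $\tau_1,\dots,\tau_h\in\mathbb F_{2^d}$. The value of a leaf is its bit. For a node $\nu$ at height $t$, let $c(\nu)$ be the vector of the values of its children, and put

$$\operatorname{val}(\nu)=\sum_{k=1}^r c_k(\nu)\,\tau_t^{k-1}.$$

All these values are $\mathbb F_2$-linear in $x$.

Also choose trees $\kappa_1,\dots,\kappa_h$ from Lemma 2. Starting at the root $\nu_h$, apply $\kappa_t$ to $c(\nu_t)$ to select a child $\nu_{t-1}$. Output $\nu_0$ if its bit is one, and output $\infty$ otherwise. This defines $o_\sigma$ for the seed $\sigma=(\tau,\kappa)$. There are $2^{O(hd)}=m^{O(1)}$ seeds, and the depth is $O(\log m)$.

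*The family.* Fix $i$, and let $\pi_t$ be its ancestor at height $t$. For each $\sigma$ and $t$, form a parity tree that does the following:

1. it runs the search;
2. it reads the values of all of $\nu_0,\dots,\nu_h$ and $\pi_0,\dots,\pi_h$;
3. it reads $c(\nu_t)$ and $c(\pi_t)$.

Its depth is $O(hd+rd)=O(\log m)$. Let $\mathcal D$ consist of these trees, for all $i,\sigma,t$, and the search trees themselves.

*The certificate.* Order the nodes of each height from left to right. Define

$$\begin{aligned}
Z_t&=[\operatorname{val}(\pi_t)\ne0], & G_t&=[\nu_t\le\pi_t\text{ and }\operatorname{val}(\nu_t)\ne0],\\
B_t&=Z_{t-1}(1-Z_t), & B'_t&=G_tZ_{t-1}(1-G_{t-1}).
\end{aligned}$$

Suppose that $x_i=1$ and that all $B_t$ and $B'_t$ vanish. Then all $Z_t$ equal one. Since $G_h=Z_h$, all $G_t$ equal one, and so $o_\sigma\le i$. Hence

$$\sum_{t=1}^h(B_t+B'_t)-x_i[o_\sigma>i]\ge0.\tag{5}$$

Let $C_t$ indicate that $c(\pi_t)\ne0$ but $\operatorname{val}(\pi_t)=0$. Let $C'_t$ indicate that $c(\nu_t)\ne0$ but $\nu_{t-1}$ is not the first child with nonzero value. Then

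$$C_t-B_t\ge0,\qquad C'_t-B'_t\ge0.\tag{6}$$

For the second inequality, note that if $G_t=Z_{t-1}=1$, then choosing the first nonzero child gives $G_{t-1}=1$.

The vector $c(\pi_t)$ does not depend on $\tau_t$, and a nonzero polynomial of degree less than $r$ has at most $r-1$ roots. The vector $c(\nu_t)$ does not depend on $\kappa_t$. Thus, with the rest of the seed fixed,

$$(r-1)2^{-d}-\operatorname{avg}_{\tau_t}C_t\ge0,\qquad 2^{-d}-\operatorname{avg}_{\kappa_t}C'_t\ge0.\tag{7}$$

These are functions of $c(\pi_t)$ and $c(\nu_t)$ respectively.

Each left-hand side in (5)–(7) is nonnegative and is constant on the leaves of one tree in $\mathcal D$. Add (5) to the sum of (6) and (7) over $t$, and average over $\sigma$. The result is $hr2^{-d}-x_i\operatorname{avg}_\sigma[o_\sigma>i]$. Since $hr2^{-d}\le\eta$, the claim follows. □

### 3.3 The Extended Formulation

Let $u$ be a bit vector consisting of

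* a block $u^j$ with one bit for each gate of $\Gamma_j$, for $0\le j\le L$;
* a selector $e_j$ of $\log_2R$ bits, for $0\le j<L$.

Write $v_j$ for the input bits of $u^j$. Write $(q_j,\alpha_j,\beta_j)$ for the numbers encoded by the corresponding output bits. We also use continuous coordinates $\xi_j=(\theta_j,\gamma_j)\in[0,1]^2$ for $0\le j\le L$.

Throughout, $u$ ranges over the whole binary cube. It need not describe correct computations.

**Hashes.** Fix a field of characteristic two whose size is greater than $(n+2)R^2$ and polynomial in $n$. For each field element $\tau$, let $H_\tau(v)=\sum_i v[i]\,\tau^{i-1}$, where $v[i]$ is the $i$th bit of the name $v$. Two distinct names collide for at most $n+1$ values of $\tau$. Hence every set of at most $R$ names is mapped injectively by some $H_\tau$.

If a parity of a bit vector equals one, repeatedly bisecting the support of that parity finds a nonzero bit. We call this parity tree a *bisection tree*.

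**Atoms.** Let $\mathcal V$ consist of the following linear subspaces of the $u$-space:

1. the whole space and the coordinate hyperplanes;
2. the kernels of the maps $u\mapsto e_j$ and $u\mapsto H_\tau(v_j)$;
3. the direction spaces of the leaves of the bisection trees on $v_j$, one tree for each output bit of each $H_\tau$;
4. the direction spaces of the leaves of the trees in $\mathcal D$, applied to each block $u^j$.

An *atom of order $t$* is a nonempty intersection of $t$ cosets of members of $\mathcal V$. Since the whole space is in $\mathcal V$, such an atom also has every higher order. There are $s^{O(1)}$ atoms of order $20$, and each has codimension $O(\log s)$.

An atom of order three is *forbidden* if it specifies one of these violations:

* a non-input gate has the wrong value, given its predecessors;
* a bit of $v_{j+1}$ differs from the corresponding bit of the output "$v^+$" in $u^j$;
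* $e_j=e$, and a bit of $v_j$ differs from the corresponding bit of the $e$th subcell output in $u^{j+1}$;
* a bit of $v_L$ differs from the name of the root.

Finally, for $j<L$ define the residual of equation (4):

$$\Lambda_j=q_j\big(\xi_{j+1}-(0,\gamma_j/2)\big)-(1-\theta_j)\alpha_j-\theta_j\beta_j.$$

**The linear program.** The indicator $1_A$ of an atom of order $20$ is a combination of $s^{O(1)}$ characters of the cube, which Gaussian elimination finds. For each character $\chi$ that occurs, introduce variables $E[\chi]$, $E[\chi\theta_j]$ and $E[\chi\gamma_j]$. Extend $E$ linearly. Let $Q$ be the polyhedron

$$E[1]=1,\qquad E[\gamma_0]=0,\qquad E[1_A]=0\quad\text{for forbidden }A,\tag{8}$$

$$0\le E[1_A\omega]\le E[1_A]\quad\text{for }A\text{ of order }20,\ \omega\in\{\theta_0,\gamma_0,\dots,\theta_L,\gamma_L\},\tag{9}$$

$$E[1_A\Lambda_j]=0\quad\text{for }A\text{ of order }19,\ j<L,\tag{10}$$

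$$z=N\,E[\theta_L],\qquad\phi\ge E\big[(1-\theta_L)g(0)+\theta_Lg(N)-2^L\gamma_L\big].\tag{11}$$

This rational system can be written down in time $s^{O(1)}$.

**Observation 2.** Suppose that the cube is partitioned into atoms of order $20$. Suppose also that on each part $f(u,\xi)$ is an affine function of $\xi$ alone, nonnegative on the unit box. Then $E[f]\ge0$.

Indeed, on each part $f$ is a nonnegative combination of the functions $\omega$ and $1-\omega$, so (9) applies. In particular, $E[1_A]=0$ for every atom $A$ of order $17$ contained in a forbidden atom.

Below, pointwise inequalities are used only through Observation 2. We first fix the seeds and bit positions involved, and average afterwards. A partition may be refined differently on different parts, in which case the orders add.

### 3.4 Exactness of the Formulation

Fix a point of $Q$ and an index $k$, and put $\psi=g-\lambda_k\ge0$. We must show that $\phi\ge\lambda_k(z)$. The objects introduced next depend on $k$, but they are used only in the proof.

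Call a $j$-cell *near* if it contains an integer at which $\psi\le8\cdot2^j$. Call a near cell of positive level *full* if all its subcells are near.

**Observation 3.**

a) There are between $1$ and $R$ near $j$-cells. If $v$ is near, so is $v^+$. The root is full.

b) At both endpoints of a near $j$-cell, $\psi\le19\cdot2^j$.

c) At both endpoints of a near $(j+1)$-cell that is not full, $\psi\ge3\cdot2^j$.

Part a) follows from Lemma 1 iii), from $\psi(k)=0$ and from $\psi\le2^L$. Part b) is clear for the root. For other cells, Lemma 1 i) gives one endpoint with $\psi\le9\cdot2^j$, and ii) bounds the other. In c), convexity gives one endpoint with $\psi>8\cdot2^j$, and ii) at level $j+1$ bounds the other.

For each $j$, choose a hash that is injective on the near $j$-cells. Define the *guess* $\hat v_j(u)$ to be the near $j$-cell with the same hash value as $v_j$. If there is none, use a fixed near $j$-cell. The guess is constant on the parts of a partition of order one.

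Let $x^j$ be the sum modulo two of $u^j$ and the correct gate values of $\Gamma_j$ on input $\hat v_j$. Define

$$\rho_{j,\sigma}=[\,o_\sigma(x^j)>n+2\,],\qquad\rho_j=\operatorname{avg}_\sigma\rho_{j,\sigma},\qquad p_j=E[1-\rho_j]\ge0.$$

Thus $\rho_{j,\sigma}=0$ means that the search has found an input bit refuting the guess. The function $\rho_{j,\sigma}$ is constant on the parts of a partition of order two.

A *$j$-witness* is a $0/1$ function $W(u)$ that is constant on the parts of a partition of order $8$, such that every part with $W=1$ has one of two properties:

* it lies in a forbidden atom; or
* on it, $\hat v_j$ is constant and some coordinate of $x^j$ is identically one.

The coordinate may belong to any gate, however deep. The next bound does not depend on that depth.

**Lemma 4** *For every $j$-witness $W$, we have $E[\rho_jW]\le2\eta\,p_j$.*

**Proof.** We drop the index $j$. Let $B$ be an atom of order $12$ on which $\hat v$ is constant and $x_i=1$. On $B$, the vector $x$ is a fixed translate of the gate block. The leaves in Lemma 3 therefore become cosets of members of $\mathcal V$. Multiplying the certificate of Lemma 3 ii) by $1_B$ gives

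$$\operatorname{avg}_\sigma E\big[1_B\,[o_\sigma>i]\big]\le\eta\,E[1_B].\tag{12}$$

Parts inside forbidden atoms contribute nothing. Let $A$ be any other part with $W=1$, and suppose that $x_{i_0}=1$ on $A$.

Fix a second seed $\sigma'$. Partition $A$ by the leaf of $o_{\sigma'}$. If $o_{\sigma'}$ is finite, refine further by the bits of that gate and its predecessors. The resulting atoms $B$ have order $12$. There are three cases.

*Case 1: $o_{\sigma'}$ is an input.* Then $\rho_\sigma\le[o_\sigma>o_{\sigma'}]$, and (12) applies with $i=o_{\sigma'}$.

*Case 2: $o_{\sigma'}$ is a non-input gate.* Its bit differs from its correct value on input $\hat v$. So either $B$ lies in a forbidden atom, or some predecessor $i<o_{\sigma'}$ has $x_i=1$. In the latter event $[o_\sigma\ge o_{\sigma'}]\le[o_\sigma>i]$, and (12) applies.

*Case 3: $o_{\sigma'}=\infty$.* Then $[o_\sigma\ge o_{\sigma'}]\le[o_\sigma>i_0]$, and (12) applies with $i=i_0$.

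Summing over the atoms of Case 1 and averaging over $\sigma'$ gives

$$E[1_A\rho(1-\rho)]\le\eta\,E[1_A(1-\rho)].\tag{13}$$

In the same way, Cases 2 and 3 give

$$\operatorname{avg}_{\sigma,\sigma'}E\big[1_A\,\rho_{\sigma'}[o_\sigma\ge o_{\sigma'}]\big]\le\eta\,E[1_A\rho].$$

One of two outputs is at least as large as the other, so

$$\rho_\sigma\rho_{\sigma'}\le\rho_{\sigma'}[o_\sigma\ge o_{\sigma'}]+\rho_\sigma[o_{\sigma'}\ge o_\sigma].$$

By symmetry between the two seeds,

$$E[1_A\rho^2]\le2\eta\,E[1_A\rho].\tag{14}$$

Adding (13) and (14) yields $(1-2\eta)E[1_A\rho]\le\eta E[1_A(1-\rho)]$. Now sum over $A$, and use $E[W(1-\rho)]\le p$ and $\eta\le1/4$. □

**Lemma 5** *We have $p_L=0$. Moreover, for $j<L$ and all $i$ and $\sigma$,*

*i) $[x^j_i=1]$, $[\hat v_{j+1}\ne(\hat v_j)^+]$ and $1-\rho_{j+1,\sigma}$ are $j$-witnesses;*

*ii) $(1-\rho_{j,\sigma})\,[\hat v_{j+1}\text{ is full}]$ is a $(j+1)$-witness.*

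**Proof.** The statement about $[x^j_i=1]$ is immediate. The others rest on the following claim.

*Claim.* Let $c$ be a near $l$-cell. There is a partition of order three, with $\hat v_l$ and $\rho_{l,\sigma}$ constant on its parts, having this property: on every part where $\hat v_l\ne c$ or $\rho_{l,\sigma}=0$, some fixed bit of $v_l$ differs from the corresponding bit of $c$.

To prove the claim, partition by the hash value and by the leaf of the search. If $\hat v_l\ne c$, then the hash of $v_l\oplus c$ is nonzero, and a bisection tree finds the required bit. If $\hat v_l=c$ and $\rho_{l,\sigma}=0$, the search has already found it.

Take $l=L$ and let $c$ be the root. Every part with $\rho_{L,\sigma}=0$ lies in a forbidden atom, so $p_L=0$.

For i), partition by the hash of $v_j$. Apply the claim with $l=j+1$ and $c=(\hat v_j)^+$. On a part where it supplies a bit, also read the corresponding bit of the output "$v^+$" in $u^j$. If the two bits differ, the part lies in a forbidden atom. If they agree, this output differs from its correct value on input $\hat v_j$.

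For ii), partition by the hash of $v_{j+1}$ and by $e_j$. Where $\hat v_{j+1}$ is full, its $e_j$th subcell $c$ is near. Apply the claim with $l=j$, and read the corresponding subcell output bit in $u^{j+1}$. The same two alternatives arise.

All these partitions have order at most $8$. □

We can now prove the main result.

**Theorem 6** *Let $g:\{0,\dots,N\}\to\mathbb Q$ be convex and computed by a given circuit of size $s$. Then a rational linear extended formulation of $\operatorname{conv}(Y(g))$ can be constructed in time $s^{O(1)}$. With the normalization above, $\operatorname{conv}(Y(g))=\operatorname{proj}_{\phi,z}(Q)$.*

**Proof.** Let $(\phi,z)\in Y(g)$. Choose a leaf equal to $[z,z]$, and take the cells on its path. Give the gates and selectors their correct values, and let $\xi_j$ be the coordinates of $z$ in the $j$-cell. Evaluation at this point $(u,\xi)$ satisfies (8)–(11), by (3), (4) and Lemma 1 i). Hence $\operatorname{conv}(Y(g))\subseteq\operatorname{proj}_{\phi,z}(Q)$.

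For the reverse inclusion, (9) and (11) give $0\le z\le N$. Fix $k$ and $\psi$ as above. For a $j$-cell $v=[a,b]$, define

$$F_v(\theta,\gamma)=(1-\theta)\psi(a)+\theta\psi(b)-2^j\gamma,\qquad T_j=F_{\hat v_j}(\xi_j).$$

By (3), $F_v(\xi^v(z'))=\psi(z')$ for every integer $z'$ in $v$. Since $\hat v_L$ is the root, (11) gives $\phi-\lambda_k(z)\ge E[T_L]$. So it suffices to prove $E[T_L]\ge0$.

Observation 3 gives

$$-2^j\le T_j\le19\cdot2^j,\qquad T_{j+1}\ge2^j-3\cdot2^j\,[\hat v_{j+1}\text{ is full}].\tag{15}$$

For $j<L$ we bound the three terms in the identity

$$\rho_{j+1}T_{j+1}-\rho_jT_j=\rho_{j+1}(1-\rho_j)T_{j+1}-\rho_j(1-\rho_{j+1})T_j+\rho_j\rho_{j+1}(T_{j+1}-T_j).\tag{16}$$

*First term.* We have $E[\rho_{j+1}(1-\rho_j)]\ge p_j-p_{j+1}$. Together with (15), Lemma 4 and Lemma 5 ii), this gives

$$E[\rho_{j+1}(1-\rho_j)T_{j+1}]\ge2^j(p_j-p_{j+1})-3\cdot2^j\cdot2\eta p_{j+1}.\tag{17}$$

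*Second term.* By (15), Lemma 4 and Lemma 5 i),

$$E[\rho_j(1-\rho_{j+1})T_j]\le19\cdot2^j\cdot2\eta p_j.\tag{18}$$

*Third term.* Put $c=(\hat v_j)^+$. Both $c$ and $\hat v_{j+1}$ are near, so Observation 3 b) gives

$$T_{j+1}-F_c(\xi_{j+1})\ge-38\cdot2^j\,[\hat v_{j+1}\ne c].\tag{19}$$

Let $(\hat q,\hat\alpha,\hat\beta)$ be the correct outputs of $\Gamma_j$ on $\hat v_j$. Let $\hat\Lambda_j$ be $\Lambda_j$ with these numbers in place of $(q_j,\alpha_j,\beta_j)$.

The function $F_c$ is affine. Its values at $\hat\alpha/\hat q$ and $\hat\beta/\hat q$ are the values of $\psi$ at the endpoints of $\hat v_j$. Therefore

$$F_c(\xi_{j+1})-T_j=\mu\cdot\hat\Lambda_j,\qquad\text{where }\mu=\nabla F_c/\hat q.$$

Since $\hat q\ge1/2$, we have $|\mu_1|\le76\cdot2^j$ and $|\mu_2|\le4\cdot2^j$.

For fixed seeds, $\rho_{j,\sigma}\rho_{j+1,\sigma'}\mu$ is constant on the parts of a partition of order four. So (10) gives $E[\rho_j\rho_{j+1}\,\mu\cdot\Lambda_j]=0$, and we may replace $\hat\Lambda_j$ by

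$$\hat\Lambda_j-\Lambda_j=(\hat q-q_j)\big(\xi_{j+1}-(0,\gamma_j/2)\big)+(1-\theta_j)(\alpha_j-\hat\alpha)+\theta_j(\beta_j-\hat\beta).$$

Each component is a sum of three products. In each product, one factor is an affine function of $\xi$ with values in $[-1,1]$. The other is a convex combination of differences between an output bit and its correct value. Such a difference has absolute value $[x^j_i=1]$, which is a $j$-witness.

Applying Lemma 4 to each bit separately gives

$$E\big[\rho_j\rho_{j+1}(F_c(\xi_{j+1})-T_j)\big]\ge-3\cdot80\cdot2^j\cdot2\eta p_j.$$

The indicator in (19) is also a $j$-witness. Hence

$$E[\rho_j\rho_{j+1}(T_{j+1}-T_j)]\ge-278\cdot2^j\cdot2\eta p_j.\tag{20}$$

*Summation.* Let $S=\sum_{j<L}2^jp_j$. Since $p_L=0$, we have $\sum_{j<L}2^jp_{j+1}\le S/2$. Summing (16) over $j$ and using (17), (18) and (20), we obtain

$$E[\rho_LT_L]-E[\rho_0T_0]\ \ge\ \frac S2-2\eta\Big(\frac32+19+278\Big)S\ \ge\ 0.$$

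Finally, $E[\rho_0T_0]\ge-E[\gamma_0]=0$ and $E[(1-\rho_L)T_L]\ge-2^Lp_L=0$. Thus $E[T_L]\ge0$, and the theorem follows from (1). □

### 3.5 From Formulations to Circuits

The converse follows from the rounding method of Rothvoß [2013], which Fiorini et al. [2012] adapted to polygons. We give the argument in the form needed here. No normalization of $g$ is assumed.

**Theorem 7** *Let $g:\{0,\dots,N\}\to\mathbb Q$ be convex. Suppose that $N$ and the numerators and denominators of all values of $g$ are less than $2^B$ in absolute value. If $\operatorname{conv}(Y(g))$ has an extended formulation with $K$ inequalities and arbitrary real coefficients, then $g$ is computed by a circuit of size $(K+B)^{O(1)}$.*

**Proof.** By the factorization argument of Yannakakis [1991], which is an application of Farkas' lemma, there are vectors $U_k,V(z)\in\mathbb R^{K+1}_+$ with

$$g(z)-\lambda_k(z)=U_k\cdot V(z).$$

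Delete the coordinates that vanish in every $U_k$. Scale the others so that their maximum over $k$ is one. Then all entries of $V(z)$ are at most $M=2^{2B+2}$.

The affine functions $f_k(\phi,z,y)=\phi-\lambda_k(z)-U_k\cdot y$ span a space of dimension $d\le K+4$. Choose among them a basis of maximum volume. By Cramer's rule, every $f_k$ is a combination of this basis with coefficients in $[-1,1]$.

Put $\delta=2^{-2B-3}/d$. In each basis function, round the entries of $U_k$ to dyadic numbers within $\delta/((K+1)M)$, and call the result $\tilde f_k$. For a given integer $z$, consider the linear program

$$\min\{\phi:\ 0\le y\le M\mathbf 1,\ |\tilde f_k(\phi,z,y)|\le\delta\text{ for all }k\text{ in the basis}\}.$$

The point $(\phi,y)=(g(z),V(z))$ is feasible. Every feasible point satisfies $|f_k|\le2d\delta$ for all $k$. Hence it satisfies

$$\phi\ge\max_k\lambda_k(z)-2d\delta=g(z)-2^{-2B-2}.$$

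The optimum therefore determines $g(z)$ by continued fractions. The linear program has encoding length $(K+B)^{O(1)}$. Both steps take polynomial time, so they can be carried out by a circuit of the stated size. □

## 4 Separable Programs and Discrete Lot-Sizing

### 4.1 With Totally Unimodular Constraints

The next proof uses the integrality argument behind Theorem 5 of Miller and Wolsey [2001]. The new part of the statement is the bound on the size.

**Theorem 8** *Let $\binom AB$ be totally unimodular, let $b$ be integral, and let $B_i$ be the rows of $B$. Let each $g_i$ be a rational-valued convex function on a finite integer interval, given by a circuit. Then*

$$\operatorname{conv}\{(\phi,z):\ z\text{ integer},\ Az\le b,\ (\phi_i,B_iz)\in Y(g_i)\text{ for all }i\}$$

*has an exact linear extended formulation that can be constructed in polynomial time.*

**Proof.** Impose $Az\le b$. For each $i$, impose $(\phi_i,B_iz)\in\operatorname{conv}(Y(g_i))$ by means of Theorem 6. These constraints are valid.

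If $(\phi,z)$ satisfies them, then $z$ lies in the polytope

$$\{z':\ Az'\le b,\ \lfloor z\rfloor\le z'\le\lceil z\rceil,\ \lfloor Bz\rfloor\le Bz'\le\lceil Bz\rceil\}.$$

This polytope is integral, and every function $\bar g_i(B_iz')$ is affine on it. Writing $z$ as a convex combination of its vertices therefore expresses $((\bar g_i(B_iz))_i,z)$ as a convex combination of feasible integer points. Since $\phi_i\ge\bar g_i(B_iz)$, the claim follows. □

In (2), the cumulative production rows form one laminar family and the machine rows form another. Their joint matrix is therefore TU. Each cumulative production lies between $0$ and $\sum_tM_t$.

**Corollary 9** *Suppose that the data of (2) are rational, and that the convex costs $H^i_t$ are rational-valued and computable in polynomial time. Then (2) has an exact linear programming formulation that can be constructed in polynomial time, with the integers $M_t$ encoded in binary.*

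### 4.2 With Real-Valued Costs

For costs such as $z\log z$, we obtain an approximation.

**Corollary 10** *Let $g:\{0,\dots,N\}\to\mathbb R$ be convex, and let $\varepsilon=2^{-t}$ for a positive integer $t$. Suppose that a circuit of size $s$ computes $g$ to within $\delta=\varepsilon/(1+2N^2)$. In time $(s+t)^{O(1)}$ one can construct a linear extended formulation of the epigraph of a convex function that is within $\varepsilon$ of $\bar g$ on $[0,N]$.*

**Proof.** Let $\tilde g$ be the function computed by the circuit. Its second differences are at least $-4\delta$. Hence $G(z)=\tilde g(z)+2\delta z^2$ is convex, and $|G-g|\le\varepsilon$. Apply Theorem 6 to $G$. □

### 4.3 Lattice Polygons

**Corollary 11** *Suppose that a convex polygon has integer vertices, and that a circuit of size $s$ maps $i$ to its $i$th vertex in cyclic order. Then the polygon has extension complexity $s^{O(1)}$.*

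**Proof.** Hard-wire the number of vertices and the indices at which the lower and upper boundaries begin and end. Binary search then evaluates either boundary at any integer abscissa, with a circuit of size $s^{O(1)}$. All breakpoints have integer abscissae. Apply Theorem 6 to the lower boundary and to the negative of the upper boundary, and intersect the corresponding regions. □

Thus a superpolylogarithmic lower bound for a specific family of lattice $N$-gons with coordinates bounded by $N^{O(1)}$ would be a superpolynomial circuit lower bound for listing their vertices.

## 5 Conclusions

For a rational-valued convex function of one bounded integer variable, with arguments and values of polynomial length, the integer closure has a compact linear formulation exactly when the function has small circuits. The formulations of Miller and Wolsey for explicitly listed pieces therefore have compact counterparts for all efficiently computable rational separable convex costs.

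The polynomial in Theorem 6 has a large degree. We make no claim that the formulation is useful in computation as it stands.

Some restriction on the number of variables is necessary. Consider the convex function $g(z)=\sum_v|\sum_{e\ni v}z_e-1|$ on the $0/1$ edge vectors of a complete graph of even order. It is easy to evaluate. However, the face $\phi=0$ of the convex hull of its integer epigraph is the perfect matching polytope, whose extension complexity is exponential (Rothvoß [2017]). We have not determined whether the polynomial bound extends to all efficiently computable convex functions of two integer variables.

## References

D. Avis, D. Bremner, H.R. Tiwary, and O. Watanabe. Polynomial size linear programs for problems in P. *Discrete Applied Mathematics*, 265:22–39, 2019.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

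Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete & Computational Geometry*, 53:809–816, 2015.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23:1001–1018, 1994.

S. Fiorini, T. Rothvoß, and H.R. Tiwary. Extended formulations for polygons. *Discrete & Computational Geometry*, 48:658–668, 2012.

D.S. Hochbaum and J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862, 1990.

P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 2022.

R.C. Merkle. A digital signature based on a conventional encryption function. In *Advances in Cryptology, CRYPTO '87*, pages 369–378. Springer, 1988.

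A.J. Miller and L.A. Wolsey. Discrete lot-sizing and convex integer programming. CORE Discussion Paper 2001/8, Université Catholique de Louvain, 2001.

J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 22:838–856, 1993.

N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1, pages 301–315, 1993.

T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142:255–268, 2013.

T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728, 2014.

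*Virtual extended formulations from efficient optimization.* Preprint, arXiv:2612.21167, 2026.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
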